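# Emulating Pool-based Active Learning on Streaming Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much an active learner loses when its data arrives as a stream and not as a pool. Sabato and Hess (2016) showed that emulating a pool algorithm with $n$ points and $q$ labels may require a stream exponentially long in $q$ if the label budget is unchanged. They left open what a larger budget can achieve. We first consider labels that follow one of $N$ models. Our algorithm buys a label when its uncertainty exceeds a budget dependent threshold. It reproduces the output distribution of any pool algorithm, up to a small constant in total variation, with $O(n\log N)$ points and $O(q\log N)$ labels. Both overheads are necessary up to a factor $\log^2 n$, and a constant-factor increase in the budget can leave an exponential gap even in noiseless binary classification. We next consider classes of VC dimension $d$. Here a similar rule competes with the best pool learner using $O(nd\log n)$ points and $O(qd\log n)$ labels, under adversarial noise and without knowing the marginal. Finally, when every reported label must be bought, we show that the optimal stream length with $Q\le n/2$ labels is $\binom nq/\binom Qq$ up to a factor $O(qn^2)$, and we prove a conjecture of Sabato and Hess on utility-based algorithms.

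## 1 Introduction

Active learning reduces the cost of supervision by letting the learner decide which points are labeled. Many of its strongest methods are *pool-based*: they inspect all the unlabeled data and request labels in any order. In many applications, however, the data is a *stream*. A patient can be examined only during a visit, and a transient astronomical event can be observed only while it lasts. It is natural to ask whether the guarantees of a pool method can always be recovered on a stream, and at what price.

We work in the following setting. Points are drawn i.i.d. from a marginal $P$ on $\mathcal X$, and each point has a hidden label drawn independently given that point. An *$(n,q)$ pool algorithm* sees $n$ points, adaptively reads at most $q\ge1$ labels whatever the answers are, and produces an output, which may include its whole transcript. A *stream algorithm* sees $x_t$ on round $t$ and may buy its label $y_t$ on that round only. It is a *$(T,Q)$ stream algorithm* if it uses at most $T$ rounds and $Q$ labels. Algorithms may be randomized, and their memory and computation are unrestricted. We make the usual measurability assumptions.

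Sabato and Hess (2016) initiated the comparison of the two settings. They emulate any pool algorithm with $q$ labels and expected length $n^2(en/(q-1))^{q-1}$. For the same budget they prove a lower bound of order $(n/(q^2\log(4q)))^{(q-1)/2}$. At the other extreme, $n$ labels and $n$ rounds trivially suffice. They left the trade-off between these extremes open. For learning binary classifiers their lower bound is $\Omega(nq/\log q)$, so it was also unclear whether the exponential gap affects learning at all.

Our approach comes from Cai and Kandasamy (2023), who studied cost-aware regression on a stream. They label a point when its uncertainty exceeds a threshold determined by the labeling cost and past arrivals. Errors on skipped points are then controlled by the threshold, and purchases are controlled by the total uncertainty that can be removed. We apply this idea with a threshold of order $1/q$. A pool algorithm reads only $q$ labels, so it is unlikely to notice if the labels below this threshold are guessed. **Our contributions** are:

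- First, in §2, we study labels generated by one of $N$ models. Algorithm 1 emulates any black-box pool algorithm with overhead $O(\log N)$ in both length and labels. We extend the result to standard nonparametric noise models, and prove lower bounds of $\Omega(\log N/\log^2 n)$ on both overheads.
- Second, in §3, we study VC classes. Algorithm 2 has overhead $O(d\log n)$ and needs access to neither the pool learner nor the marginal.
- Third, in §4, we study the strict notion of emulation used by Sabato and Hess, in which guessed labels may not be reported. We determine the trade-off for all budgets up to $n/2$ within a fixed polynomial factor, and prove their conjecture.

### Related work

Besides the results above, Sabato and Hess (2016) emulate *utility-based* pool algorithms with $O(q)$ labels and length $O(qn)$. They conjecture that a constant factor more labels gives at most a constant factor improvement in length. The journal version (Sabato and Hess, 2018) also treats streams whose points are known in advance.

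For noiseless classification, the closest general result is the splitting analysis of Dasgupta (2005); see also Tosh and Dasgupta (2017). Its upper and lower bounds together turn an $(n,q)$ pool learner into a learner with $\tilde O(dqn)$ points and $\tilde O(dq)$ labels. Theorem 4 removes the factor $q$ from the number of points and allows noise. Price and Zhou (2023) give a competitive agnostic learner that knows $P$ and can query arbitrary points. They ask whether their result adapts to a finite unlabeled sample, and Theorem 4 answers this positively.

Trade-offs within the streaming setting have been studied for mistakes and queries (Hanneke and Yang, 2021) and for best-arm identification (Camilleri et al., 2021). Wang and Dughmi (2026) and Sharma (2026) compare pools with membership queries, which is a different gap.

Several of our ingredients are borrowed. Inferring labels goes back to Cohn et al. (1994), and charging purchases to information gain goes back to Freund et al. (1997). Tempered and optimistically reweighted posteriors appear in Zhang (2006, 2022). The potential on pairs of classifiers in §3 is a weighted form of Dasgupta's. Further sources are noted where they are used.

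## 2 $N$ Discrete Models

We begin with a known family $\{p_\theta(y\mid x)\}_{\theta\in\Theta}$ of $N\ge2$ conditional densities with respect to a fixed measure. Labels are drawn from $p_{\theta^*}$ for an unknown $\theta^*\in\Theta$. The marginal $P$ is arbitrary and unknown. We write $\mathsf H^2(p,p')=1-\int\sqrt{pp'}$ for the squared Hellinger distance. Recall that $\mathsf H$ is a metric and that $\mathsf H^2$ is convex in each argument.

### 2.1 Algorithm

Algorithm 1 maintains a probability vector $\pi$ on $\Theta$, whose value at the start of round $t$ is $\pi_t$. Its guess $\bar p_t$ for the label distribution and its uncertainty $U_t$ are defined by

$$
\bar p_t=\sum_\theta\pi_t(\theta)\,p_\theta(\cdot\mid x_t),\qquad
u_t(\theta)=\mathsf H^2\big(p_\theta(\cdot\mid x_t),\bar p_t\big),\qquad
U_t=\sum_\theta\pi_t(\theta)\,u_t(\theta).
$$

> **Algorithm 1** (for $N$ discrete models)
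>
> **Input:** pool algorithm $A$, threshold $\tau$, number of blocks $R$.
>
> Start with uniform $\pi$. For each block $b=1,\dots,R$ of $n$ consecutive rounds:
>
> 1. On each round $t$ of the block, if $U_t>\tau$, buy $y_t$ and set $\pi(\theta)\propto\pi(\theta)\sqrt{p_\theta(y_t\mid x_t)}$.
> 2. Run $A$ on the points of the block. When it reads the label of $x_t$, answer with $y_t$ if it was bought, and otherwise with a fresh draw from $\bar p_t$. Let $I_b$ be the set of rounds answered by draws.
> 3. Let $c_b(\theta)=\min\{1,\sum_{t\in I_b}u_t(\theta)\}$. Let $m_b(\theta)$ be the smallest value of $\pi(\theta)$ during step 1, including its initial and final values. Set $\pi(\theta)\propto\pi(\theta)+m_b(\theta)c_b(\theta)$.
>
> Return the output of $A$ from a uniformly random block.

The threshold alone is insufficient, since the true model may have too little weight to affect $U_t$. Step 3 raises the weight of every model under which the guesses given to $A$ were poor. It plays the role of the arrival counts of Cai and Kandasamy (2023): an uncertainty that keeps mattering eventually triggers a purchase.

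### 2.2 Theoretical Results

Proofs are in Appendix A, and the main ideas are summarized at the end of this section.

**Upper bounds:** Our main result makes no assumption on the pool algorithm or on the task it solves.

**Theorem 1 (Emulation Upper Bound).** *Let $A$ be an $(n,q)$ pool algorithm and $\delta\in(0,1)$. Set $\tau=\delta^2/(300q)$ and $R=\lceil300\,\delta^{-2}\ln N\rceil$. For every $P$ and $\theta^*$, Algorithm 1 uses $nR$ rounds and at most $8qR$ labels in expectation. The law of its output is within total variation $\delta$ of the law of the output of $A$.*

Every guarantee of $A$ therefore transfers with the same accuracy and additional failure probability $\delta$.

Many noise models contain infinitely many label distributions, but are convex once the best classifier is fixed. The next theorem pays only for the number of convex pieces.

**Theorem 2 (Upper Bound for Convex Noise Models).** *Let the domain, label set and output set be finite, and fix $P$. Let $\mathcal F$ be a union of $N\ge2$ convex sets of conditional label distributions. Let $\ell(a,f)\ge0$ be a loss that is concave in $f$ on each of these sets, and let $\epsilon>0$. Suppose an $(n,q)$ pool algorithm has loss at most $\epsilon$ with probability at least $1-\delta$ for every $f\in\mathcal F$. Then, with $R$ as in Theorem 1, some $(n(R+1),\,qR/\delta)$ stream algorithm has loss at most $\epsilon/\delta$ with probability at least $1-4\delta$ for every $f\in\mathcal F$.*

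For a class of $N$ classifiers, index the pieces by the best classifier. The excess risk is then affine on each piece. This covers proper agnostic learning at any noise level. It also covers Massart noise and the Bernstein form of Tsybakov noise when the Bayes classifier is in the class. Unlike Algorithm 1, the algorithm in Theorem 2 is not explicit and depends on $P$.

**Lower bounds:** All of our hard instances are noiseless binary classification problems.

**Theorem 3 (Lower Bounds).** *Let $\epsilon\in(0,1/2]$, and let $Q\ge D\ge4$ be integers. In each case below there are a marginal $P$ and a class of $N$ binary classifiers with two properties. First, an $(n,q)$ pool algorithm has error at most $\epsilon$ with probability at least $9/10$ for every target. Second, every $(T,Q)$ stream algorithm, even one that knows $P$, has error above $1/(64Q)$ with probability at least $1/2$ for some target.*

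- *(a) $\log N=O(D\log Q)$, $\;q=O(D\log Q)$, and $T=\Omega(nD/\log Q)$.*
- *(b) $\log N=O(D\log n)$, $\;q=O((Q/D)\log Q)$, and $T=\Omega(\epsilon n^2/(q^2D))$, where $n$ can be arbitrarily large.*
- *(c) $\log N=O(Q)$, $\;q=O((Q/D)\log Q)$, $\;n\le 2^{O(D)}Q/\epsilon$, and $T=\Omega(2^Q/\epsilon)$.*

To interpret these bounds, take $\epsilon=Q^{-2}$. Part (a) shows that the length must grow by a factor $\Omega(\log N/\log^2n)$, even when the budget far exceeds $q\log N$. Part (b) shows that the budget must grow by the same factor, unless the length is nearly quadratic in $n$. In part (c), take $D=\lceil\lambda\log Q\rceil$ for any constant $\lambda$. A polynomial pool then suffices, while a stream with $\Omega(\lambda q)$ labels must be exponentially long. The exponential gap thus does occur in learning.

**Proof Sketches:** For Theorem 1 we track $\ln\pi(\theta^*)$. Each purchase raises it by $\Omega(\tau)$ in expectation. Step 3 lowers it by at most $q\tau$, because $A$ reads at most $q$ skipped labels. If the guesses are poor under $\theta^*$, then either step 3 raises it or it has already fluctuated during the block. A stopping argument charges such fluctuations to its expected growth. Theorem 2 applies the threshold rule to a posterior over the pieces and then uses the minimax theorem. In Theorem 3, rare points encode a secret that is expensive to find directly. Decoding it requires reading those points in a given order, or finding coincidences among them.

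## 3 VC Setting

We now allow infinite classes and adversarial noise, and we no longer give the stream algorithm access to the pool learner.

**Assumptions and problem set up:** Let $\mathcal H$ be a class of binary classifiers with VC dimension $d\ge1$. Write $\|g-h\|=P(g\ne h)$ and $\mathrm{err}(h)=\mathbb P(h(x)\neq y)$. For $0\le\eta\le\epsilon\le1$, call $(\mathcal H,P)$ *$(n,q,\eta,\epsilon)$-learnable* if some $(n,q)$ pool algorithm has the following guarantee. For every label distribution under which some $h\in\mathcal H$ has error at most $\eta$, it outputs a classifier of error at most $\epsilon$ with probability at least $9/10$. This algorithm may be improper and tailored to $P$. We also allow $n=\infty$, meaning that it may query arbitrary points. Set

$$
\bar n=\min\{n,1/\eta\},\qquad \alpha=\frac1{2000\,\bar n},\qquad \tau=\frac1{10q},
$$

and assume $\bar n<\infty$.

**Packing number:** Let $M$ be the largest size of a subset of $\mathcal H$ with all pairwise distances above $\alpha$. Then $\ln M=O(d\ln(2\bar n))$ by Lemma 9.

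### 3.1 Algorithm

Algorithm 2 puts weights on pairs of distant classifiers. This prevents the weight from concentrating near a single classifier, so it needs no analogue of step 3 of Algorithm 1. The constant $C_0$ is from Lemma 9.

> **Algorithm 2** (for a VC class)
>
> **Input:** $\mathcal H,\bar n,q,\epsilon,\delta$.
>
> 1. Watch $m=\lceil C_0(d\ln(1/\alpha)+\ln(3/\delta))/\alpha\rceil$ points without buying labels. Let $\|\cdot\|_m$ be the empirical distance on them.
> 2. Choose a maximal $\mathcal H_0\subseteq\mathcal H$ with pairwise empirical distances above $3\alpha$. Let $E=\{(h,h')\in\mathcal H_0^2:\|h-h'\|_m>8\epsilon+\alpha\}$ and $K=\lceil\log_2(3|\mathcal H_0|/\delta)\rceil$. Set $w\equiv1$ on $E$.
> 3. While $W=\sum_Ew\ge4^{-K}$, receive $x_t$. Let $\pi_t$ be the first marginal of $w/W$, and let $U_t=\min_y\pi_t\{h:h(x_t)\ne y\}$. If $U_t>\tau$, buy $y_t$ and halve $w(h,h')$ once for each of $h,h'$ that misclassifies it.
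> 4. Return a classifier $\hat h\in\mathcal H_0$ with the fewest errors on the bought labels.

### 3.2 Theoretical Results

**Theorem 4.** *Let $\delta\in(0,1/2]$. Suppose $(\mathcal H,P)$ is $(n,q,\eta,\epsilon)$-learnable and some $h^*\in\mathcal H$ has $\mathrm{err}(h^*)\le\alpha$. With probability at least $1-\delta$, Algorithm 2 uses*

$$
O\big(\bar n\,(d\ln(2\bar n)+\ln(1/\delta))\big)\ \text{rounds}\quad\text{and}\quad O\big(q\ln(M/\delta)\big)\ \text{labels},
$$

*and its output satisfies $\|\hat h-h^*\|\le17\epsilon$.*

With $\eta=0$ and constant $\delta$, both overheads are $O(d\log n)$. The classes in Theorem 3 have $d\le\log_2N$, so neither factor of $d$ can be removed, up to logarithms. With $n=\infty$, we obtain a competitive label bound of the form proved by Price and Zhou (2023), with constant-factor slack in noise and accuracy as in their result. It needs only one pass over $\tilde O(d/\eta)$ points from an unknown marginal.

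**Proof sketch:** A successful pool learner must often see a label that contradicts the majority vote of $\pi_t$. Points below the threshold contribute at most $q\tau$ to this probability. Hence uncertainty above the threshold arrives at rate $\Omega(1/\bar n)$, and $W$ collapses within $O(\bar nK)$ rounds. A good classifier makes fewer than $K$ errors in this time, so it cannot be far from $\hat h$.

## 4 Strict Emulation

Guessed labels are harmless when the goal is a classifier or an estimate. They are not harmless when selecting a point is itself the goal. In this section, following Sabato and Hess (2016), a pool algorithm reads exactly $q$ labels and outputs the set of labeled points it read. A *strict* stream algorithm must output $q$ labeled points that it bought. The label space and label distribution are arbitrary.

**Theorem 5 (Trade-off for Strict Emulation).** *Let $2\le q\le Q\le n/2$ and $\Lambda=\binom nq/\binom Qq$. Every $(n,q)$ pool algorithm has a strict stream algorithm that, for every data distribution, has exactly the same output law, buys $Q$ labels, and has expected length at most $qn^2\Lambda$. Conversely, for some pool algorithm and data distribution, every strict stream algorithm with at most $Q$ labels and total variation error at most $1/4$ has expected length at least $\Lambda/8$.*

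This quantifies the smooth improvement that Sabato and Hess anticipated. Even at $Q=q$, it raises the exponent of $n$ in their lower bound from $(q-1)/2$ to $q$. The lower bound holds with constant labels, so guessing is essential in Theorem 1.

A pool algorithm is *utility-based* if it always reads the remaining point that maximizes a score depending only on that point and the labeled history.

**Theorem 6 (Utility-based Lower Bound).** *There is an absolute constant $c>0$ such that, for all $2\le q\le n/2$, some utility-based $(n,q)$ pool algorithm and data distribution have the following property. Every strict stream algorithm with total variation error at most $1/4$ and at most $cn$ expected labels has expected length at least $cqn$.*

This matches the $O(qn)$ upper bound of Sabato and Hess and proves their conjecture for every budget up to $cn$. Some such restriction is necessary, since $n$ labels allow length $n$.

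## 5 Conclusion

We studied the gap between pools and streams when the stream may use additional labels. For learning, a threshold rule closes the gap at the price of a factor $\log N$, or $d\log n$, in both length and labels. Both factors are necessary up to logarithms in $n$. For strict emulation, the required length is $\binom nq/\binom Qq$ up to a polynomial factor. We have not determined the remaining logarithmic factors. Our threshold algorithms also enumerate the models or a packing, so efficient versions for specific classes remain to be found.

# Appendix

## A Proofs

### A.1 Proof of Theorem 1

We first bound the total growth of $\ln\pi(\theta^*)$. We then charge both the purchases and the guessing errors to this growth.

Let $G_b$ be the increase of $\ln\pi(\theta^*)$ during step 1 of block $b$, and let $\pi_b^{\rm end}$ be the weights at the end of that step. Define

$$
F_b=\ln\left(1+\frac{m_b(\theta^*)\,c_b(\theta^*)}{\pi_b^{\rm end}(\theta^*)}\right)\ge0 .
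$$

For $t\in I_b$ we have $m_b\le\pi_t$ and $U_t\le\tau$. The normalizer in step 3 is therefore at most $1+\sum_{t\in I_b}U_t\le1+q\tau$. Since $\ln\pi(\theta^*)$ starts at $-\ln N$ and never exceeds $0$,

$$
\sum_{b=1}^R(G_b+F_b)\le\ln N+Rq\tau\le2Rq\tau. \tag{1}
$$

**Purchases.** Let $Z_t$ be the ratio of $\pi(\theta^*)$ before round $t$ to its value just after that round in step 1. On skipped rounds $Z_t=1$. On the other rounds,

$$
Z_t=\sum_\theta\pi_t(\theta)\sqrt{\frac{p_\theta(y_t\mid x_t)}{p_{\theta^*}(y_t\mid x_t)}} .
$$

Given the past and $x_t$, this has mean $1-V_t$, where

$$
V_t=\sum_\theta\pi_t(\theta)\,\mathsf H^2\big(p_\theta(\cdot\mid x_t),p_{\theta^*}(\cdot\mid x_t)\big).
$$

Convexity gives $u_t(\theta^*)\le V_t$. The triangle inequality then gives $U_t\le2V_t+2u_t(\theta^*)\le4V_t$.

We have $-\ln Z_t\ge1-Z_t$, which together with (1) shows that each $\ln Z_t$ is integrable. It also shows that $-\ln Z_t$ has conditional mean at least $\tau/4$ whenever a label is bought. Since $\sum_t(-\ln Z_t)=\sum_bG_b$, (1) bounds the expected number of labels by $8qR$.

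**Guessing errors.** Fix a block $b$, and let $\rho_k$ be the product of the $Z_t$ over its first $k$ rounds. Then $\rho_k$ is a supermartingale starting at $1$, and $-\ln\rho_k$ is a submartingale ending at $G_b$. Let $\sigma$ be the first $k$ with $\rho_k\notin(1/2,2)$, or $n$ if there is none. Call the block *unstable* if $\rho_\sigma\notin(1/2,2)$.

The function $r-1-\ln r$ is nonnegative, and it is at least $1/6$ outside $(1/2,2)$. By optional stopping,

$$
\tfrac16\,\mathbb P(\text{unstable})\le\mathbb E[\rho_\sigma-1-\ln\rho_\sigma]\le\mathbb E[-\ln\rho_\sigma]\le\mathbb E\,G_b .
$$

If the block is not unstable, then $m_b(\theta^*)\ge\pi_b^{\rm end}(\theta^*)/4$. In that case $F_b\ge\ln(1+c_b(\theta^*)/4)\ge c_b(\theta^*)/5$. As $c_b\le1$, we obtain $\mathbb E\,c_b(\theta^*)\le6\,\mathbb E\,G_b+5\,\mathbb E\,F_b$. By (1),

$$
\frac1R\sum_b\mathbb E\,c_b(\theta^*)\le12q\tau=\frac{\delta^2}{25}. \tag{2}
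$$

**Output law.** Condition on everything $\mathcal G_b$ that the algorithm has seen before step 2 of block $b$. The unbought labels of the block are still independent, with laws $p_{\theta^*}(\cdot\mid x_t)$. Compare step 2 with a run of $A$ on the true labels of the block, treating bought labels as point masses in both runs. By Lemma 8, their conditional output laws are within $5\sqrt{\mathbb E[c_b(\theta^*)\mid\mathcal G_b]}$ in total variation.

Unconditionally, the run on true labels is a run of $A$ on an i.i.d. pool. Averaging over $\mathcal G_b$ and $b$, Jensen's inequality and (2) bound the total variation distance by $\delta$. ∎

### A.2 Proof of Theorem 2

There are finitely many deterministic stream algorithms with the stated limits. It suffices to achieve failure probability $4\delta$ on average under each finitely supported prior on $\mathcal F$. Indeed, the minimax theorem then gives a suitable mixture of algorithms for each finite subset of $\mathcal F$, and compactness of the set of mixtures gives one for all of $\mathcal F$.

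Draw $f$ from such a prior, and let $\theta$ be the index of the first piece containing $f$. Given the history before round $t$, let $\pi_t$ be the posterior of $\theta$. Let $f_{t,\theta}$ be the posterior mean of $f$ given also $\theta$; by convexity, it lies in piece $\theta$. Set

$$
\bar f_t=\sum_\theta\pi_t(\theta)f_{t,\theta},\qquad
U_t(x)=\sum_\theta\pi_t(\theta)\,\mathsf H^2\big(f_{t,\theta}(\cdot\mid x),\bar f_t(\cdot\mid x)\big).
$$

Take $\tau$ as in Theorem 1. For $nR$ rounds, buy $y_t$ if $U_t(x_t)>\tau$. Then choose $t\le nR$ uniformly at random. Run the pool algorithm on the next $n$ points with labels drawn from $\bar f_t$, and return its output $a$.

Let $\Gamma_t=\mathbb E_{x\sim P}[U_t(x)\mathbf 1\{U_t(x)>\tau\}]$. Since $\mathsf H^2\le\mathrm{KL}$, the information that a bought label gives about $\theta$ is at least $U_t(x_t)$. The chain rule yields $\sum_t\mathbb E\,\Gamma_t\le\ln N$. The expected number of labels is thus at most $(\ln N)/\tau\le qR$, and capping it at $qR/\delta$ adds failure probability at most $\delta$.

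Given $t$ and the history before it, the expected sum of $U_t$ over the points read in the final run is at most $q\tau+n\Gamma_t$. The mean of this bound is at most $q\tau+(\ln N)/R\le\delta^2/150$. By Lemma 8 and Jensen's inequality, the final run is on average within total variation $\delta$ of a run with labels from $f_{t,\theta}\in\mathcal F$. Hence $\mathbb P(\ell(a,f_{t,\theta})>\epsilon)\le2\delta$.

Given $t$, $\theta$ and the history before $t$, the output $a$ is independent of $f$. Conditioning also on $a$, concavity bounds the mean of $\ell(a,f)$ by $\ell(a,f_{t,\theta})$. Markov's inequality gives

$$
\mathbb P\big(\ell(a,f)>\epsilon/\delta,\ \ell(a,f_{t,\theta})\le\epsilon\big)\le\delta .
$$

The three failure probabilities sum to at most $4\delta$. ∎

### A.3 Proof of Theorem 3

The three instances share a familiar device: an uninformative region of singletons is combined with a rare informative region (compare the examples of Dasgupta, 2005, and Price and Zhou, 2023).

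Let $J=2^j$ satisfy $16Q\le J<32Q$. The domain consists of *heavy points*, indexed by $\mathbb F_2^j$, and *clues*. The marginal spreads mass $1-\epsilon$ uniformly over the heavy points and mass $\epsilon$ uniformly over the clues. Each classifier has a *secret* $s\in\mathbb F_2^j$, and $s$ is the only heavy point that it labels $1$. Knowing $s$ suffices for error $\epsilon$. Conversely, each heavy point has mass above $1/(64Q)$, so a classifier with error at most $1/(64Q)$ identifies $s$.

In each case we draw a random target with uniform $s$ and describe a *decoy run* of the stream algorithm. The decoy labels all heavy points $0$, may be aborted, and is independent of $s$. It can be coupled to agree with the real run unless it is aborted or buys the heavy point $s$. Therefore

$$
\mathbb P(\text{success})\le\mathbb P(\text{abort})+\frac{Q+1}J\le\mathbb P(\text{abort})+\frac18. \tag{3}
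$$

**Part (a).** This is a variant of the chain construction of Sabato and Hess (2016). A classifier is a tuple $s_1,\dots,s_D\in\mathbb F_2^j$, with $s_0=0$ and secret $s=s_D$. Thus $N=J^D$. A clue $(l,u,z)\in[D]\times\mathbb F_2^j\times\mathbb F_2^j$ has label $\langle s_l,z\rangle$ if $u=s_{l-1}$, and label $0$ otherwise.

*Pool.* Take $n=\lceil2DJ\ln(10DJ)/\epsilon\rceil$. For each $l$ and nonzero $v$, a point is a clue $(l,s_{l-1},z)$ with $\langle v,z\rangle=1$ with probability $\epsilon/(2DJ)$. By a union bound, with probability at least $9/10$ the available vectors $z$ for $(l,s_{l-1})$ span $\mathbb F_2^j$ for every $l$. The learner then recovers $s_1,\dots,s_D$ in order with $q=Dj$ labels.

*Stream.* Take $T=\lfloor D^2J/(4\epsilon)\rfloor$. Let $t_0=0$, and let $t_l$ be the first round after $t_{l-1}$ on which a clue $(l,s_{l-1},\cdot)$ arrives. The decoy labels layer $l$ with $0$ before round $t_l$, and correctly from then on. It is aborted at round $t_D$, or when it buys a clue $(l,s_{l-1},\cdot)$ before round $t_l$.

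Each round advances the chain with probability at most $\epsilon/(DJ)$. Markov's inequality gives $\mathbb P(t_D\le T)\le T\epsilon/(D^2J)\le1/4$.

An abort of the second kind has $l\ge2$ and occurs before $t_{l-1}$. Consider the decoy without this abort rule. Its run before $t_{l-1}$ is determined by the stream, the random seed and $s_0,\dots,s_{l-2}$, so it is independent of $s_{l-1}$. The expected number of offending purchases is therefore at most $Q/J\le1/16$. By (3), the success probability is at most $7/16$.

**Part (b).** Let $K$ be the smallest power of two with $K\ge6Q/D$. Let $L\ge64KD$ be any power of two. A classifier is given by $s$ and two polynomials $\phi,\psi$ of degree below $D$ over $\mathbb F_L$. Call $i\in\mathbb F_L$ *active* if $\phi(i)$ lies in a fixed set of size $L/K$. Let $r(i)\in\mathbb F_2$ indicate whether $\psi(i)$ lies in a fixed set of size $L/2$. A clue $(i,z,v)\in\mathbb F_L\times\mathbb F_2^j\times\mathbb F_2$ has label $1$ exactly when $i$ is active and $v=r(i)+\langle s,z\rangle$.

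The class consists of the classifiers with at least $L/(2K)$ active indices, so $N\le JL^{2D}$. The values of a uniformly random polynomial of degree below $D$ are $D$-wise independent. By Chebyshev's inequality, a uniformly random $(s,\phi,\psi)$ is in the class with probability at least $1-4K/L\ge15/16$.

*Pool.* Use $\lceil32K\ln(10J)\rceil$ groups of $\lceil8\sqrt L/\epsilon\rceil$ points. A group has at least $4\sqrt L$ clues except with probability $e^{-\sqrt L}$. By the birthday bound, two of its clues share an index with probability at least $1/2$. Read the first such pair $(i,z,v),(i,z',v')$.

The variables $i,z,v,z',v'$ are independent and uniform, so both labels are $1$ with probability at least $1/(8K)$. In that case we learn $\langle s,z+z'\rangle=v+v'$ for a uniform $z+z'$. Each group thus excludes any fixed wrong secret with probability at least $1/(32K)$. By a union bound, all wrong secrets are excluded with probability at least $9/10$. Here $q=\Theta(K\log Q)$ and $n=\Theta(q\sqrt L/\epsilon)$.

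*Stream.* Take $T=\lfloor L/(4\epsilon D)\rfloor$ and draw $(s,\phi,\psi)$ uniformly. The decoy labels inactive clues $0$ and active clues with fresh fair coins. It is aborted when it buys a $D$th active clue, or when a clue arrives with the index of a previously bought active clue. Until then, the real run reads fewer than $D$ values of $r$, at distinct indices. These values are independent fair coins, which gives the coupling.

The second kind of abort has probability at most $T\epsilon D/L\le1/4$. For the first kind, fix the stream, seed and coins. The positions of the $D$ active purchases among the at most $Q$ purchases determine the run, and hence determine $D$ distinct indices that must be active. The probability is therefore at most $\binom QDK^{-D}\le(e/6)^4<1/20$.

By (3), the success probability is at most $0.425$. After conditioning the target to lie in the class, it is at most $0.425\cdot16/15<1/2$.

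**Part (c).** Let $m=2Q+j$. A classifier is a vector $\theta\in\mathbb F_2^m$, and its first $j$ coordinates form the secret. A clue $x\in\mathbb F_2^m$ has label $\langle\theta,x\rangle$. The pool learner uses short linear relations among its points, as in the active testers of Alon et al. (2016).

*Pool.* Let $k=\lceil Q/D\rceil$, $\;w=\lceil(20j2^m)^{1/k}\rceil\le2^{O(D)}$ and $n=\lceil24kw/\epsilon\rceil$. By a Chernoff bound, the pool contains $k$ disjoint lists of $w$ clues with probability at least $19/20$. The $w^k$ sums with one term from each list are uniform and pairwise independent. By Chebyshev's inequality, they miss a given basis vector $e_i$ with probability at most $2^m/w^k\le1/(20j)$. So with probability at least $9/10$, the learner recovers $s$ from $q=kj$ labels.

*Stream.* Take $T=\lfloor2^Q/(4\epsilon)\rfloor$. The decoy labels clues with fresh fair coins. It is aborted when a clue arrives in the span of $e_1,\dots,e_j$ and the bought clues. Until then, linear independence gives the coupling. The abort probability is at most $T\epsilon2^{j+Q-m}\le1/4$, and (3) completes the proof. ∎

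### A.4 Proof of Theorem 4

We first show that learnability forces a steady supply of points above the threshold. The lemma adapts the majority-label argument of Dasgupta (2005) and its noisy version due to Price and Zhou (2023).

**Lemma 7.** *Suppose $(\mathcal H,P)$ is $(n,q,\eta,\epsilon)$-learnable. Let $\pi$ be a finitely supported distribution on $\mathcal H$ that gives mass at most $1/2$ to every ball of radius $2\epsilon$, centered at any classifier. Let $U(x)=\min_y\pi\{h:h(x)\ne y\}$. Then*

$$
\Gamma:=\mathbb E_{x\sim P}\big[U(x)\mathbf 1\{U(x)>\tau\}\big]\ge0.3/\bar n .
$$

*Proof.* Let $g$ be the majority vote of $\pi$. Run the pool learner with labels from $g$, and independently draw $h\sim\pi$. The output of this reference run is within $2\epsilon$ of $h$ with probability at most $1/2$.

Suppose $n<\infty$. The run with labels from $h$ agrees with the reference run unless the latter reads a point where $h\ne g$. This has probability at most the expected sum of $U$ over the points read, which is at most $q\tau+n\Gamma$. Hence $0.9\le0.5+0.1+n\Gamma$.

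Suppose $\eta>0$. Let $\tilde h$ equal $g$ on $\{U>\tau\}$ and $h$ elsewhere. Then $\mathbb E\|\tilde h-h\|=\Gamma$, so $\|\tilde h-h\|\le\eta$ with probability at least $1-\Gamma/\eta$. The run with labels from $\tilde h$ therefore ends within $\epsilon+\eta\le2\epsilon$ of $h$ with probability at least $0.9-\Gamma/\eta$. It differs from the reference run with probability at most $q\tau$. Hence $0.9-\Gamma/\eta\le0.6$.

Together these give $\Gamma\ge0.3\max\{1/n,\eta\}$. ∎

Condition on the first $m$ points satisfying the inequalities of Lemma 9, which fails with probability at most $\delta/3$. Then:

- $|\mathcal H_0|\le M$, so $K=O(\ln(M/\delta))$.
- Pairs in $E$ have distance above $4\epsilon$, and the other pairs in $\mathcal H_0^2$ have distance at most $16\epsilon+3\alpha$.
- By maximality, some $h_0\in\mathcal H_0$ has $\|h_0-h^*\|\le7\alpha$, and so $\mathrm{err}(h_0)\le8\alpha$.

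**Labels.** Let $\xi_t=U_t\mathbf 1\{U_t>\tau\}\in[0,1/2]$. Whatever the label is, round $t$ multiplies $W$ by at most $1-\xi_t/2$. Initially $W\le4^K$. As long as the loop continues, the sum of the past $\xi_t$ is therefore at most $2K\ln16<6K$. Hence at most $60qK+1$ labels are bought.

**Length.** The weights $w$ are symmetric, and a ball of radius $2\epsilon$ contains at most one member of each pair in $E$. So $\pi_t$ satisfies the hypothesis of Lemma 7, and $\xi_t$ has conditional mean at least $0.3/\bar n$. Set $\xi_t=0.3/\bar n$ after the loop ends.

Let $T_1=\lceil32\bar nK\rceil$. Using $e^{-z}\le1-3z/4$ on $[0,1/2]$ and Markov's inequality,

$$
\mathbb P(\text{the loop outlasts }T_1\text{ rounds})\le e^{6K}\,\mathbb E\,e^{-\sum_{t\le T_1}\xi_t}\le e^{6K-0.225\,T_1/\bar n}\le e^{-K}\le\delta/3 .
$$

Otherwise the total length is at most $m+T_1$, which is the claimed bound.

**Accuracy.** The number of errors of $h_0$ on these $T_1$ rounds is binomial with mean at most $8\alpha T_1\le0.132K$. It reaches $K$ with probability at most $(0.132e)^K\le e^{-K}\le\delta/3$.

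Outside the three failure events, both $h_0$ and $\hat h$ make fewer than $K$ errors on the bought labels. If $(\hat h,h_0)$ were in $E$, its weight would exceed $4^{-K}$, contradicting the end of the loop. Thus $\Delta:=\|\hat h-h^*\|\le16\epsilon+10\alpha$.

If $\Delta\le4\epsilon$, we are done. Otherwise, apply Lemma 7 to the uniform distribution on $\{\hat h,h^*\}$ to get $\Delta/2\ge0.3/\bar n=600\alpha$. Then $\Delta\le16\epsilon+\Delta/120$, so $\Delta\le17\epsilon$. ∎

### A.5 Proof of Theorem 5

**Upper bound.** We extend the rejection sampler of Sabato and Hess (2016) by padding the selected set with random points.

Let $Z$ be a labeled pool, $\omega$ the seed of the pool algorithm, and $a_1,\dots,a_q$ the positions it reads. For $0\le i\le q$, let $k_i=Q-q+i$, and let $I$ be an independent uniform $k_i$-subset of $[n]$. Let $C_i$ be the event that $a_1,\dots,a_i\in I$. Given $(Z,\omega)$, it has the constant probability $\beta_i=\binom{k_i}i/\binom ni$.

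Let $\mathcal E_i$ be the law of $(Z,\omega,I)$ conditioned on $C_i$. Under $\mathcal E_i$, the pair $(Z,\omega)$ has its original law, and $I$ is uniform among the $k_i$-sets containing $a_1,\dots,a_i$. Let $\mu_i$ be the law of the multiset $Z_I$ under $\mathcal E_i$.

For $i<q$, define the *next position* to be $a_{i+1}$ if this is outside $I$, and a uniform position outside $I$ otherwise. Adding it to $I$ gives a $k_{i+1}$-set containing $a_1,\dots,a_{i+1}$. By symmetry among the other positions, this set is uniform among such sets. So this step turns $\mathcal E_i$ into $\mathcal E_{i+1}$.

The stream algorithm buys the first $k_0$ labels, obtaining a multiset $S\sim\mu_0$. In stage $i=0,\dots,q-1$, it holds $S\sim\mu_i$ and repeats the following trial.

1. Draw a fresh $\omega$ and a uniform $k_i$-set $I$. Place $S$ on $I$ in random order.
2. Place the next $n-k_i$ stream points on the other positions in random order.
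3. Accept if $C_i$ holds and the next position holds the point that has just arrived. In that case, buy its label and add it to $S$.

Both conditions can be checked using only the labels in $S$. A trial samples the unconditioned experiment given $Z_I=S$. Given the arranged pool, $\omega$, $I$ and the next position, the position of the last arrival is uniform outside $I$. Hence the accepted trial has law $\mathcal E_i$ given $Z_I=S$, and the new $S$ has law $\mu_{i+1}$.

After the last stage, the algorithm has bought $Q$ labels. They include those of $a_1,\dots,a_q$ in a correctly distributed pool, and it outputs these labeled points.

A trial is accepted with probability $b(S)/(n-k_i)$, where $b(S)=\mathbb P(C_i\mid Z_I=S)$. The law $\mu_i$ has density $b/\beta_i$ with respect to the unconditioned law of $Z_I$, so $\mathbb E_{\mu_i}[1/b]\le1/\beta_i$. Stage $i$ thus takes at most $n^2/\beta_i$ rounds in expectation. Stage $0$ takes $(n-k_0)^2$, so its bound also covers the first $k_0$ rounds.

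Finally, $\beta_{i+1}/\beta_i=(k_i+1)/(n-i)\le1$, so $1/\beta_i\le1/\beta_q=\Lambda$. The expected length is at most $qn^2\Lambda$.

**Lower bound.** Let the points be uniform on $\mathbb R/\mathbb Z$, with constant labels. Let $\beta=4/\binom nq<1$, and call a set of $q$ points *good* if its sum lies in $[0,\beta)$. The pool algorithm selects a good set if one exists. The sums of distinct $q$-subsets are uniform and pairwise independent, so by Chebyshev's inequality it succeeds with probability at least $3/4$.

The stream algorithm must therefore buy a good set with probability at least $1/2$. On any round with budget remaining, the arriving point completes a good set with earlier purchases with conditional probability at most $\binom{Q-1}{q-1}\beta\le4/\Lambda$. Summing over rounds gives $1/2\le(4/\Lambda)\,\mathbb E[\text{length}]$. ∎

### A.6 Proof of Theorem 6

Let points and labels be independent and uniform on $[0,1)^q$. For a sequence $(x^1,y^1),\dots,(x^k,y^k)$ with $k\le q$, define its $i$th *gap* $g_i\in[0,1)$ to be the $i$th coordinate of $x^i+y^1+\dots+y^{i-1}$ modulo $1$. Define its *weight* to be $\prod_{i\le k}\lambda e^{-ng_i}$, where $\lambda=e^{10}$.

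At step $i$, the pool algorithm reads the remaining point that minimizes $g_i$. This rule is utility-based. Earlier steps do not use the $i$th coordinates of the points, so $\mathbb E\,g_i=1/(n-i+2)\le2/n$. By Markov's inequality, $n\sum_ig_i\le8q$ with probability at least $3/4$, and then the sequence has weight at least $e^{2q}$. The output of the stream algorithm therefore has an ordering of weight at least $e^{2q}$ with probability at least $1/2$.

Let $c=1/(16\lambda)$, and suppose the expected length is below $cqn$. Halt the stream algorithm before it exceeds $n/(2\lambda)$ labels or $T=\lfloor qn/(2\lambda)\rfloor$ rounds. By Markov's inequality, this changes its run with probability at most $1/4$.

Let $\Psi_t$ be the total weight of all sequences of at most $q$ distinct points bought by round $t$. The empty sequence gives $\Psi_0=1$. We have shown that

$$
\mathbb P(\Psi_T\ge e^{2q})\ge1/4. \tag{4}
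$$

If $y_t$ is bought, each new sequence consists of a prefix of earlier purchases, then $(x_t,y_t)$, then a suffix of earlier purchases. Condition on the past, $x_t$ and the decision to buy. The gaps of a fixed suffix involve distinct coordinates of $y_t$, so they are independent and uniform. For uniform $g$ we have $\mathbb E[\lambda e^{-ng}]\le\lambda/n$. There are at most $(n/(2\lambda))^k$ suffixes of length $k$, so summing over suffixes contributes an expected factor of at most $\sum_{k\ge0}2^{-k}=2$.

Now bound the indicator of buying by $1$ and average over $x_t$. Its gap after each fixed prefix is uniform, so

$$
\mathbb E[\Psi_t\mid\text{past}]\le(1+2\lambda/n)\,\Psi_{t-1}.
$$

Hence $\mathbb E\,\Psi_T\le e^q$, and $\mathbb P(\Psi_T\ge e^{2q})\le e^{-q}<1/4$. This contradicts (4). ∎

## B Supplementary tools

The first tool is a variant of the subadditivity of the Hellinger distance (Jayram, 2009). We prove the form that we use.

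**Lemma 8.** *An algorithm adaptively reads at most $q$ distinct labels. The labels are independent, with laws $(\mu_i)$ in one experiment and $(\nu_i)$ in another. Let $S$ be the sum of $\mathsf H^2(\mu_i,\nu_i)$ over the labels read, and let $c=\mathbb E_\mu\min\{1,S\}$. Then the two transcripts are within total variation $5\sqrt c$.*

*Proof.* We may assume $c\le1/25$. Include the seed in the transcript, and pad the run to $q$ steps with constant dummy labels. All expectations are under $\mu$.

Let $L_k$ be the likelihood ratio of $\nu$ to $\mu$ after $k$ steps. Let $h_k$ be the squared Hellinger distance of the $k$th label read, which is known after step $k-1$. Then $L_k$ is a supermartingale, and $\sqrt{L_k}$ has conditional mean $(1-h_k)\sqrt{L_{k-1}}$.

Let $\sigma$ be the first $k\ge0$ such that $k=q$, or $L_k>4$, or $h_1+\dots+h_{k+1}>1$. Then

$$
\mathbb E\big(1-\sqrt{L_\sigma}\big)^2\le2\big(1-\mathbb E\sqrt{L_\sigma}\big)=2\,\mathbb E\sum_{k\le\sigma}\sqrt{L_{k-1}}\,h_k\le4c .
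$$

It follows that $\mathbb P(\sigma<q)\le\mathbb P(L_\sigma>4)+\mathbb P(S>1)\le5c$. Since $(1-L)_+\le2|1-\sqrt L|$, the total variation distance is

$$
\mathbb E(1-L_q)_+\le\mathbb E(1-L_\sigma)_++5c\le4\sqrt c+5c\le5\sqrt c. \qquad ∎
$$

**Lemma 9 (Li et al., 2001; Haussler, 1995).** *There is an absolute constant $C_0$ with the following property. Let $\mathcal H$ have VC dimension $d\ge1$, let $\alpha,\delta\in(0,1/2]$, and let $m\ge C_0(d\ln(1/\alpha)+\ln(1/\delta))/\alpha$. With probability at least $1-\delta$ over $m$ i.i.d. points, all $h,h'\in\mathcal H$ satisfy*

$$
\|h-h'\|_m\le2\|h-h'\|+\alpha\qquad\text{and}\qquad\|h-h'\|\le2\|h-h'\|_m+\alpha .
$$

*Moreover, every subset of $\mathcal H$ with pairwise distances above $\alpha$ has size at most $(C_0/\alpha)^d$.*

The first statement is the relative deviation bound of Li et al. applied to the sets $\{h\ne h'\}$, which form a class of VC dimension $O(d)$. The second is Haussler's packing bound.
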